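# Learning-Augmented Online Covering with Arbitrary Convex Objectives: A Trichotomy for Noisy Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Polylogarithmic guarantees for online convex covering rely on structure in the objective, such as a monotone gradient or symmetry. Learning-augmented algorithms for the problem inherit these assumptions, and their guarantees improve only when the advice is itself a good solution. We show that weak, noisy advice can replace the structure, and we determine which noise permits this.

For covering constraints with a fixed number of variables, we classify every finite *advice channel*. The optimal ratio over all monotone norms on $n$ variables is either $1$, $\Theta(\log^2 n)$, or $n^{\Theta(1)}$, and a simple convexity test decides which. For general constraints of row sparsity $d$, we give an explicit algorithm with ratio $O(\log^2 n\log d/\varepsilon)$ when each coordinate of an optimal solution is disclosed with probability $\varepsilon$. This is optimal for $1/\log n\le\varepsilon\le 1/2$ when the advice arrives online. The upper bounds extend to all monotone convex objectives of polynomial growth and can be made robust. In contrast, switching between noisy advice and a classical algorithm can have polynomial ratio where the optimum is $\Theta(\log^2 n)$. Our algorithms take exponential time or more.

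## 1 Introduction

An online algorithm commits to decisions before it has seen its whole input, and lower bounds on the competitive ratio measure the cost of doing so. A learning-augmented algorithm tries to avoid that cost using advice. The usual goal is to match the advice when it is good and to match a classical algorithm otherwise. This goal says nothing about inputs on which both are bad. Yet advice can be informative about the optimum while being expensive or infeasible as a solution.

**Online convex covering.** Grigorescu, Lin and Song [GLS24] study advice for online covering with a convex objective, building on [ABC+16, BMS20]. They assume that the gradient of the objective is monotone, and they remove this assumption for sums of $\ell_q$-norms. They ask which other objectives can be handled. They also ask when it is optimal to use a classical algorithm as a black box and switch between it and the advice. Without advice, Kesselheim, Molinaro and Singla [KMS24] ask for covering algorithms for general norms whose guarantees depend only on the dimension.

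**Our contributions at a glance.** We address the two questions of [GLS24] for advice that is a noisy observation of a good solution. If the noise passes a simple test, then every monotone norm admits ratio $O(\log^2 n)$. If it fails the test, then some norm forces a polynomial ratio. Switching can be polynomially worse than optimal even when the test is passed. Our algorithms use the advice to learn which future purchases are compatible with one another.

**Organization.** Sections 1.1–1.3 give the models, the results and related work. Section 2 reduces the problem to a known budget and supplies robustness. Sections 3 and 4 contain the two algorithms, and Section 5 contains the lower bounds. Section 6 gives applications, and Section 7 lists open questions.

### 1.1 Preliminaries

Vector inequalities are coordinatewise, $e_j$ is the $j$-th unit vector, and $\log$ is base two. We write $\mathrm{TV}$ for total variation distance.

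**Online convex covering.** The problem is
$$\min f(x)\quad\text{over }x\in\mathbb R^n_{\ge0}\quad\text{subject to }Ax\ge\mathbf 1 .$$
The function $f$ is known. The rows of $A\ge0$ arrive one at a time, and each has at most $d$ nonzero entries, where $2\le d\le n$. The algorithm must satisfy each row on arrival and may only increase $x$. Its final solution is $\bar x$.

We assume only that $f$ is convex and monotone, that $f(0)=0$, and that $f$ has *growth* $p$, meaning $f(\lambda x)\le\lambda^pf(x)$ for $\lambda\ge1$. For differentiable $f$ this is the parameter $p$ of [GLS24]. Monotone norms have $p=1$. Convexity and growth give
$$f(z_1+\dots+z_k)\le k^p\max_i f(z_i).\tag{1}$$

If $f(e_j)=0$, then convexity and growth also give $f(x+se_j)\le(1-t)^{1-p}f(x)$ for all $t\in(0,1)$. Such a variable is free, and rows containing it can be ignored. We therefore assume $f(e_j)>0$ for all $j$.

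**Online optimization with noisy advice.** An oblivious adversary fixes the rows and a feasible *reference solution* $x^*$, for example an optimal one. The advice is then generated from $x^*$.

**Definition 1.1.** An algorithm is *$C$-consistent* if $\mathbb E f(\bar x)\le Cf(x^*)$ whenever the advice follows the stated model. It is *$R$-robust* if $\mathbb E f(\bar x)\le R\cdot\mathsf{OPT}$ for arbitrary advice.

Consistency is thus measured against the solution behind the advice, which the algorithm does not see. We consider two models.

*Advice channels.* Each constraint is an ordered list of $d$ distinct variables and reads $x_{j_1}+\dots+x_{j_d}\ge1$. The reference solution lies in $\{0,1\}^n$. For each constraint the adversary secretly names a *witness*, a position $i\in[d]$ with $x^*_{j_i}=1$.

A *channel* $W$, known to the algorithm, consists of nonempty closed convex sets $W_1,\dots,W_d$ of distributions on a finite alphabet. A constraint with witness $i$ arrives together with a symbol drawn from a distribution in $W_i$. The adversary chooses this distribution, possibly depending on earlier symbols. Singleton sets describe purely random noise, and larger sets allow adversarial corruption.

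**Definition 1.2.** Let $D_i=\operatorname{conv}\bigcup_{k\ne i}W_k$. The channel is

- *exact* if no symbol can occur under two different witnesses;
- *deniable* if $D_1\cap\dots\cap D_d\ne\emptyset$;
- *informative* if it is neither.

For a deniable channel, there is one distribution of symbols that the adversary can produce while avoiding any chosen position. Every symbol in its support can occur under two witnesses, so the three classes are disjoint.

*Sampled advice.* Here $A$ and $x^*$ are arbitrary and real-valued, and the advice is a vector $x'$. Independently for each $j$, we have $x'_j=x_j^*$ with probability $\varepsilon$, and $x'_j=0$ otherwise. The algorithm knows $\varepsilon$ and $d$. It learns $x'_j$ when variable $j$ first occurs in a row. Upper bounds in this model also hold when all of $x'$ is given in advance, as it is in [GLS24].

### 1.2 Our Contributions

#### 1.2.1 A Trichotomy for Advice Channels

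**Theorem 1.3 (Informal).** *Fix any channel. The best consistency ratio achievable for all monotone norms on $n$ variables is*

1. *$1$, if the channel is exact;*
2. *$\Theta(\log^2n)$, if it is informative;*
3. *$n^{\Theta(1)}$, if it is deniable.*

The constants depend on the channel. In the first case, one simply buys the witness. The second case is Theorems 3.1 and 5.4. The third is Theorem 5.1 together with the greedy algorithm of Section 2. The lower bounds hold even when $x^*$ is optimal.

The algorithm for the second case is integral. It uses the advice for a constraint only *after* it has served that constraint.

#### 1.2.2 General Constraints with Sampled Advice

**Theorem 1.4 (Informal).** *With sampled advice, every objective of growth $p$ admits an explicit algorithm with consistency*
$$O\!\left(\frac{(p+\log n)\log n\log d}{\varepsilon}\right)^{p}.$$
*For $d\ge4$, $1/\log n\le\varepsilon\le1/2$ and $p=O(\log n)$, this is optimal up to the constant in the base.*

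The formal statements are Theorems 4.1 and 5.5. Given any $R$-competitive classical algorithm, the algorithms of Theorems 3.1 and 4.1 can also be made $16^pR$-robust.

#### 1.2.3 Switching Is Far from Optimal

Take $d=2$, and let the advice name the wrong position with probability $1\%$. The optimal ratio is $\Theta(\log^2n)$. Corollary 5.2 shows that every rule that switches or interpolates between the advice and an advice-free algorithm has ratio $\Omega(n^{1/64})$.

#### 1.2.4 Applications

Suggestions with adversarial errors have a sharp threshold at error rate $1/d$. Online vertex cover with any monotone subadditive cost has ratio $O(\log^2n)$ when each vertex is predicted correctly with probability $51\%$. With sampled advice, mixed covering and packing has a ratio that does not depend on the number of packing constraints.

### 1.3 Additional Prior Works

**Convex objectives.** Azar et al. [ABC+16] obtain ratio $O(p\log d)^p$ for monotone gradients. Later work treats sums of $\ell_q$-norms [SN20], symmetric and $p$-supermodular norms [KMS24], integral solutions [KMPS25], and norms satisfying a martingale maximal inequality, including Lovász extensions [KMPS26]. None of these classes contains all monotone norms. Indeed, [KMS24] shows that supermodular approximation can lose $\Omega(\sqrt n)$.

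**Noisy advice.** Channels generalize the $\varepsilon$-accurate suggestions of [GPSS22]; see also [EGPS23]. Both papers treat set cover with linear costs. Sampled and bit-flipped advice correspond to the partial and noisy predictions of [CDG+24]. A different line of work gives the algorithm an advance sample of the *requests* [GKL24, HKL+26]. Our algorithms see no request in advance.

**Techniques.** Section 3 uses the minimax principle for an upper bound, as advocated in [KMPS26]. It also uses a Hellinger-affinity bound of the kind standard in density estimation [BC91]. Section 4 combines multiplicative weights with the growth rule of [BN09, ABC+16]. Polylogarithmic bounds for unstructured set families are known for other problems [Rub16, AHHM21, LLZ25]. The step specific to our analyses is a backward scan of the purchases, which finds a large cheap subset of any given set of them.

Our lower bounds draw on recursive products [BFL96], tree codes [Sch96], and the combination of a tree with a halving adversary in [ABFP13]. Deniability is analogous to symmetrizability of arbitrarily varying channels [CN88].

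## 2 Budgets and Robustness by Switching

The following doubling argument is standard for linear costs [ABM93]. It needs only inequality (1).

**Lemma 2.1.** *Let $\alpha\ge1$. Suppose that for each $B>0$ there is an online algorithm $\mathcal A_B$ with the following property: if $f(x^*)\le B$, then with probability at least $1-n^{-2p}$ it stays feasible and has cost at most $\alpha^pB$. Let $\mathcal O$ be an $R$-competitive advice-free algorithm. Then some algorithm is both $2(16\alpha)^p$-consistent and $16^pR$-robust.*

*Proof.* The *greedy algorithm* serves a row $a$ by choosing $j$ to minimize $f(e_j/a_j)$ and raising $x_j$ to at least $1/a_j$. An optimal solution has $x_k\ge1/(na_k)$ for some $k$, so this minimum is at most $n^p\mathsf{OPT}$. By (1), greedy costs at most $n^{2p}\mathsf{OPT}$.

For each integer $i$ we define procedure $i$. According to $i \bmod 3$, it follows $\mathcal A_B$ with $B=2^{pi}/\alpha^p$, or greedy, or one common run of $\mathcal O$. It stops once its solution is infeasible or costs more than $2^{pi}$. In each round we raise our solution to dominate that of the running procedure of least index. This index exists, because all sufficiently small indices stop in the first round and large greedy indices never stop.

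Let $I$ be the least index that never stops. Let $z_i$ be the last solution taken from procedure $i$, or $0$ if none was taken. Induction using (1) with $k=2$ gives
$$f(\bar x)\le f\Big(\sum_{i\le I}z_i\Big)\le2^{p(I+1)} .$$
Hence $f(\bar x)$ is always at most $16^p$ times the cost of greedy, and at most $16^p$ times the cost of $\mathcal O$. With probability at least $1-n^{-2p}$ it is also at most $(16\alpha)^pf(x^*)$. By the greedy bound, the remaining event contributes at most $16^p\mathsf{OPT}$ to the expectation. ∎

## 3 A Framework for Advice Channels

Define the *margin* of a channel by
$$\kappa=\tfrac12\min_{\pi}\max_{i\in[d]}\mathrm{TV}(\pi,D_i),$$
where $\pi$ ranges over distributions on the alphabet. By compactness, $\kappa>0$ exactly when the channel is not deniable.

**Theorem 3.1.** *For every channel of margin $\kappa>0$ and every objective of growth $p$, there is an integral online algorithm with consistency*
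$$O\big(\kappa^{-2}(p+\log(n/\kappa))\log n\big)^p .$$

We first design an algorithm for a known prior over adversaries. Let $X$ be the support of $x^*$. The algorithm buys a variable whose absence from $X$ would visibly change the distribution of the next symbol.

> **Algorithm 1** (one round, given a prior). On an unsatisfied constraint $(j_1,\dots,j_d)$:
> 1. Compute the conditional distribution $\pi$ of its advice symbol, given the constraints so far and the earlier symbols.
> 2. Choose $i$ with $\mathrm{TV}(\pi,D_i)\ge2\kappa$, and buy $j_i$.
> 3. Read the symbol.

We state the main lemma abstractly, since we use it again in Section 6. Let $X\subseteq[n]$ be a random set. Let $Y_1,\dots,Y_T$ be finitely valued observations, correlated with $X$ in any way, and put $\tau_t=(Y_1,\dots,Y_t)$. At each time $0\le t<T$, at most one new element of $[n]$ is *bought*, as a function of $\tau_t$. Call a set $S$ *possible* if $\Pr[S\subseteq X]>0$.

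**Lemma 3.2.** *Let $\kappa,\delta\in(0,1)$. Suppose that whenever $j$ is bought at $\tau_t$, every $S$ with $\Pr[S\subseteq X\mid\tau_t]>0$ satisfies at least one of*
$$\Pr[j\in X\mid\tau_t,\,S\subseteq X]\ge\kappa,\tag{2}$$
$$\mathrm{TV}\big(\mathrm{Law}(Y_{t+1}\mid\tau_t,\,S\subseteq X),\ \mathrm{Law}(Y_{t+1}\mid\tau_t)\big)\ge\kappa.\tag{3}$$
*Then, with probability at least $1-\delta$, the bought elements can be partitioned into $O\big(\kappa^{-2}(\log n\log(n/\kappa)+\log(1/\delta))\big)$ possible sets.*

*Proof.* **A martingale for each set.** For $S\subseteq[n]$, let $S_t$ consist of the elements of $S$ not bought at times $0,\dots,t$, and put $S_{-1}=S$. Define
$$P_t=\mathrm{Law}(Y_{t+1}\mid\tau_t),\qquad Q_t=\mathrm{Law}(Y_{t+1}\mid\tau_t,\,S_t\subseteq X).$$
If the last conditioning event has probability zero, set $Q_t=P_t$. The affinity $\rho_t=\sum_y\sqrt{P_t(y)Q_t(y)}$ satisfies
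$$0<\rho_t\le\sqrt{1-\mathrm{TV}(P_t,Q_t)^2}\le \exp\big(-\mathrm{TV}(P_t,Q_t)^2/2\big).$$
Let
$$Z_S=\prod_{t=0}^{T-1}\frac1{\rho_t}\sqrt{\frac{Q_t(Y_{t+1})}{P_t(Y_{t+1})}}.$$
Each factor has conditional mean one, so $\mathbb EZ_S=1$. Also $\sum_Sn^{-|S|}\le e$. Apply Markov's inequality to $\sum_S n^{-|S|}Z_S$. With probability at least $1-\delta$,
$$Z_S\le e\,n^{|S|}/\delta\qquad\text{for all }S.\tag{4}$$
Fix a transcript of positive probability on which (4) holds.

**The backward scan.** Let $U$ be any nonempty set of bought elements. We build $S\subseteq U$ by scanning $U$ from the last purchase to the first. When we reach an element $j$ bought at time $t$, the set $S_t$ is already determined. We include $j$ exactly when (2) holds for $S_t$.

Write $q_t(S')=\Pr[S'\subseteq X\mid\tau_t]$. We have $q_T(S_T)=q_T(\emptyset)=1$, and the inclusion rule gives
$$q_t(S_{t-1})\ge\kappa^{|S_{t-1}\setminus S_t|}\,q_t(S_t).\tag{5}$$
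Moreover, $q_t(S_{t-1})>0$ implies $q_{t-1}(S_{t-1})>0$. By backward induction, every conditioning in the scan is legitimate and $S$ is possible. The set $S$ is also nonempty: (3) fails for the empty set, so the first element scanned is included.

**Few elements are rejected.** By Bayes' rule and (5),
$$\prod_{t=0}^{T-1}\frac{Q_t(Y_{t+1})}{P_t(Y_{t+1})}
=\prod_{t=0}^{T-1}\frac{q_{t+1}(S_t)}{q_t(S_t)}
=\frac1{q_0(S)}\prod_{t=0}^{T}\frac{q_t(S_{t-1})}{q_t(S_t)}\ge\kappa^{|S|}.$$
At the purchase time of each element of $U\setminus S$, condition (3) holds for $S_t$. Hence
$$Z_S\ge\kappa^{|S|/2}\exp\big(\kappa^2(|U|-|S|)/2\big).$$
Comparing with (4), we obtain
$$|U|\le b|S|+a,\qquad\text{where } b=1+2\kappa^{-2}\ln(n/\sqrt\kappa),\quad a=2\kappa^{-2}\ln(e/\delta).$$

**Partitioning.** Start with $U$ equal to the set of all bought elements, and repeatedly remove the set $S$ found above. Each removal reduces $|U|-a$ to at most $1-1/b$ times its previous value. After $\lceil b\ln n\rceil$ removals, at most $a+1$ elements remain. Each further removal deletes at least one of them. ∎

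*Proof of Theorem 3.1.* Fix $B$ and let $\delta=n^{-2p}$. A pure strategy of the adversary specifies the constraints, a reference solution with $f(x^*)\le B$, the witnesses, and the rule for choosing advice distributions. Fix a finitely supported prior over such strategies and run Algorithm 1, skipping repeated constraints and their symbols. The observations are the constraints and symbols in alternation, padded to a fixed length.

We check the hypothesis of Lemma 3.2. Suppose that $j_i$ is bought and that (2) fails for $S$. Conditioned on $\tau_t$ and $S\subseteq X$, the witness then equals $i$ with probability less than $\kappa$. Given $\tau_t$ and any pure strategy with a different witness, the law of the symbol lies in $D_i$. The event $S\subseteq X$ is determined by the pure strategy. So the law of the symbol given $\tau_t$ and $S\subseteq X$ is within distance $\kappa$ of $D_i$. Since $\pi$ is at distance at least $2\kappa$ from $D_i$, condition (3) holds.

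By monotonicity, each possible set costs at most $B$. Lemma 3.2 and (1) therefore bound the cost by $\alpha^pB$ with probability at least $1-\delta$, where $\alpha=O(\kappa^{-2}(p+\log(n/\kappa))\log n)$.

It remains to remove the prior. There are finitely many deterministic integral algorithms that skip repeated constraints. Consider the zero-sum game whose payoff is the probability that the cost exceeds $\alpha^pB$. Since one player has finitely many pure strategies, the minimax theorem applies with finitely supported mixtures for the other. Thus a single randomized algorithm has failure probability at most $\delta$ against every adversary. Lemma 2.1 completes the proof. ∎

## 4 A Multiplicative-Weights Framework for Sampled Advice

We now allow arbitrary coefficients and give an explicit algorithm. It increases variables at the usual primal-dual rate, with the gradient of $f$ replaced by prices learned from the advice.

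**Theorem 4.1.** *Fix $B>0$ and let $K=\{x\ge0:f(x)\le B\}$. If $x^*\in K$, then Algorithm 2 stays feasible, and for every $\delta\in(0,1)$ its output lies in $\alpha K$ with probability at least $1-\delta$, where*
$$\alpha=O\big((\log^2n+\log(1/\delta))\log d/\varepsilon\big).$$
*Consequently, there is an $O((p+\log n)\log n\log d/\varepsilon)^p$-consistent algorithm.*

The consequence follows from Lemma 2.1 with $\delta=n^{-2p}$.

**Normalization.** The set $K$ is compact, convex and downward closed. Rescale the coordinates so that $\max\{s:se_j\in K\}=1$ for each $j$. Let
$$L=\lceil\log n\rceil,\qquad G=\{2^{-L},\dots,\tfrac12,1\},\qquad \Lambda=\log d+2,\qquad\zeta=\frac{\varepsilon}{3\Lambda}.$$
Obtain $v$ from $x^*$ by rounding each positive coordinate up to a power of two. Then $v$ is feasible, $v\le\mathbf 1$, and $v\in2K$.

**Opening the advice.** The algorithm delays its use of each advice entry until a random moment. If $x'_j>0$, it knows $v_j$ and independently draws a level $\theta_j$ with
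$$\Pr[\theta_j=s]=\frac1\Lambda\min\Big\{1,\frac{ds}{v_j}\Big\}\qquad\text{for } s\in G,\ s<v_j.$$
These probabilities sum to at most one, since $\sum_{i\ge1}\min\{1,d2^{-i}\}\le\Lambda$. With the remaining probability, and whenever $x'_j=0$, we set $\theta_j=\infty$.

**State and prices.** The algorithm keeps a vector $x\in G^n$, initially $2^{-L}\mathbf 1\in K$. It also keeps the vector $H$ of opened advice, initially $0$. Its output is $2(x+H)$.

The *step* $(j,s)$ doubles $x_j$ from $s$ to $2s$, and it occurs at most once. A *token* is a triple $(j,s,r)$ with $s,r\in G$ and $s<r$. This token belongs to step $(j,s)$ and has vector $re_j$. Let $N\le nL^2$ be the number of tokens. Every set $S$ of tokens has a weight, initially $N^{-|S|}$. The total weight $\Phi$ is initially at most $e$.

For a candidate step $(j,x_j)$, let $P(S)$ be the sum of the vectors of those tokens of $S$ that belong neither to this step nor to a past step. We say that the token $(j,x_j,r)$ *blocks* $S$ if
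$$H+P(S)+re_j\notin3K .$$
Let $\pi_j(r)$ be the total weight of the sets that this token blocks. The *price* of variable $j$ is
$$g_j=\min_{r\in G,\ r>x_j}\frac{\pi_j(r)}r,$$
and $r_j$ denotes a minimizer.

> **Algorithm 2** (one round, with row $a$). While $\langle a,x+H\rangle<1/2$:
> 1. Let $J=\{j:a_j>0,\ x_j<1\}$. If some $j\in J$ has $g_j=0$, choose it. Otherwise choose $j\in J$ with probability proportional to $\dfrac{a_jx_j+1/d}{g_jx_j}$.
> 2. Multiply the weight of each set blocked by $(j,x_j,r_j)$ by $1+\zeta x_j/r_j$.
> 3. If $\theta_j=x_j$, set the weight of each set blocked by $(j,x_j,v_j)$ to zero, and then set $H_j=v_j$.
> 4. Double $x_j$.

The algorithm stops if $J$ is empty or if it meets an advice entry larger than $1$. It makes at most $nL$ steps in total.

**Lemma 4.2.** *If $x^*\in K$, then $J$ is never empty in line 1, and $\Phi$ is a supermartingale with respect to the history of steps and openings.*

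*Proof.* Let $J^*=\{j:a_j>0,\ H_j=0,\ x_j<v_j\}$, which is a subset of $J$. Every other variable of the row has $x_j+H_j\ge v_j$. Feasibility of $v$ and the loop condition give
$$\sum_{j\in J^*}a_jv_j>\tfrac12.\tag{6}$$
In particular, $J\ne\emptyset$.

If $j$ is chosen, line 2 adds $\zeta x_jg_j$ to $\Phi$. If line 3 applies, it removes at least $\pi_j(v_j)\ge v_jg_j$. A step with price zero therefore cannot increase $\Phi$. Otherwise, let $Z$ be the normalizing constant in line 1. The expected addition is
$$\frac\zeta Z\sum_{j\in J}\Big(a_jx_j+\frac1d\Big)\le\frac{3\zeta}{2Z}=\frac{\varepsilon}{2\Lambda Z}.$$

The levels $\theta_j$ are independent. For $j\in J^*$, the history reveals only that $\theta_j\ge x_j$. So the conditional probability that $\theta_j=x_j$ is at least the unconditional one, which is $(\varepsilon/\Lambda)\min\{1,dx_j/v_j\}$. The expected removal is therefore at least
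$$\frac{\varepsilon}{\Lambda Z}\sum_{j\in J^*}\Big(a_jx_j+\frac1d\Big)\frac{v_j}{x_j}\min\Big\{1,\frac{dx_j}{v_j}\Big\}
\ \ge\ \frac{\varepsilon}{\Lambda Z}\sum_{j\in J^*}\min\{a_jv_j,1\}.$$
By (6), this is at least $\varepsilon/(2\Lambda Z)$. ∎

The next lemma is deterministic. Its proof maintains a point of $3K$ made of past advice and future purchases.

**Lemma 4.3.** *If $x^*\in K$ and the final value of $\Phi$ is at most $e/\delta$, then the final vector $x$ lies in $O\big((L\ln N+\ln(e/\delta))/\zeta\big)\cdot K$.*

*Proof.* By separation, it suffices to bound $\langle u,x\rangle$ for every $u\ge0$ with $\max_{z\in K}\langle u,z\rangle\le1$. Number the steps $1,\dots,T$, and let $(j_t,s_t,r_t)$ be the token used in line 2 of step $t$. Put
$$m_t=s_t/r_t\le\tfrac12,\qquad\nu_t=u_{j_t}r_t\le1.$$
Then $\langle u,x\rangle\le1+\sum_tm_t\nu_t$.

A step with $\nu_t\le2^{-L}$ contributes $u_{j_t}s_t\le2^{-L-1}$. The steps on one coordinate have sizes that are distinct powers of two. So such steps contribute at most $2^{-L}$ per coordinate, and at most $1$ in total. We divide the remaining steps into the classes
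$$U_i=\{t:2^{-i-1}<\nu_t\le2^{-i}\},\qquad 0\le i<L.$$

Fix $i$. Let $H^t$ be the value of $H$ after step $t$, with $H^0=0$. We build a set $S$ of tokens by scanning $t=T,\dots,1$. Let $P^t$ be the sum of the vectors of the tokens selected at steps later than $t$. We select the token of step $t$ exactly when
$$t\in U_i\quad\text{and}\quad H^{t-1}+P^t+r_te_{j_t}\in3K.$$
We claim that
$$H^t+P^t\in3K\qquad\text{for all }0\le t\le T.\tag{7}$$
This holds at $t=T$ because $H^T\le v\in2K$. If the token of step $t$ is selected, then (7) at $t-1$ is the selection test itself. Otherwise, $H^{t-1}+P^{t-1}\le H^t+P^t$.

During step $t$ of the algorithm, $P(S)=P^t$. We draw three conclusions.

- By (7) at $t=0$, we have $|S|\,2^{-i-1}\le\langle u,P^0\rangle\le3$. Hence $|S|\le6\cdot2^i$.
- The weight of $S$ is never set to zero. Indeed, an opening at step $t$ tests the vector $H^{t-1}+P^t+v_{j_t}e_{j_t}=H^t+P^t$, which lies in $3K$.
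- Every unselected step $t\in U_i$ blocks $S$ in line 2. It multiplies the weight of $S$ by $1+\zeta m_t\ge e^{\zeta m_t/2}$.

The weight of $S$ starts at $N^{-|S|}$ and ends at most $e/\delta$. Therefore
$$\sum_{t\in U_i}m_t\le|S|+\frac2\zeta\Big(|S|\ln N+\ln\frac e\delta\Big).$$
Multiplying by $2^{-i}$ gives
$$\sum_{t\in U_i}m_t\nu_t\le6+\frac{12\ln N}\zeta+\frac{2^{1-i}}\zeta\ln\frac e\delta .$$
Summing over the $L$ classes proves the lemma. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, each round ends with $\langle a,2(x+H)\rangle\ge1$. By the same lemma and Markov's inequality, the final value of $\Phi$ is at most $e/\delta$ with probability at least $1-\delta$. Now apply Lemma 4.3 and use $H\in2K$. ∎

## 5 Lower Bounds

Each construction is a distribution over instances, so it suffices to consider deterministic algorithms. An instance $\omega$ comes with a $0/1$ reference solution $x^\omega$ and a *test vector* $u^\omega\ge0$. We will show that $\langle u^\omega,x^{\omega'}\rangle\le M$ for all pairs $\omega,\omega'$. The objective is then the fixed monotone norm
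$$\|x\|=\max\Big\{\|x\|_\infty,\ \frac1M\max_\omega\langle u^\omega,|x|\rangle\Big\}.\tag{8}$$
Every reference solution has norm $1$, so the ratio is at least $\mathbb E\langle u^\omega,\bar x\rangle/M$.

To make the reference solutions optimal, begin with one constraint on $d$ new variables and include their $\ell_1$-norm in the maximum (8). Unused variables pad the dimension to any desired $n$. By Jensen's inequality, a lower bound $C$ for $\|\cdot\|$ gives the lower bound $C^p$ for $\|\cdot\|^p$.

We repeatedly use one observation: *two strings have at most one common prefix after which their next letters differ.*

### 5.1 Deniable Channels

**Theorem 5.1.** *For every deniable channel, there is a monotone norm on $n$ variables for which every algorithm has consistency $\Omega\big(n^{1/(16d^2\log d)}\big)$.*

*Proof.* Let $h=16d^2$ and $k\ge1$. Let $\mathcal T$ be the set of strings over $[d]$ of length less than $h$. The variables are the pairs $(v,i)$ with $v=(v_1,\dots,v_k)\in\mathcal T^k$ and $i\in[d]$. There are at most $d^{hk+1}$ of them.

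For each $\ell\in[k]$ and each tuple $v_{<\ell}\in\mathcal T^{\ell-1}$, draw an independent uniform string $\omega(v_{<\ell})\in[d]^h$. Call $v$ *active* if $v_\ell$ is a prefix of $\omega(v_{<\ell})$ for every $\ell$. In that case, let $b_\ell(v)$ be the letter that follows this prefix.

Each of the $h^k$ active tuples gives the constraint $\sum_ix_{v,i}\ge1$. The constraints arrive in lexicographic order of $(|v_1|,\dots,|v_k|)$. When $v$ arrives, the letters $b_1(v),\dots,b_k(v)$ are uniform and independent given the constraints so far, because only later tuples reveal them.

Let $\varphi(v)$ be a most frequent letter among $b_1(v),\dots,b_k(v)$. Let $x^\omega$ indicate the pairs $(v,i)$ with $v$ active and $i\ne\varphi(v)$. Let $u^\omega$ indicate the pairs $(v,i)$ with $v$ active and $b_1(v)=\dots=b_k(v)=i$.

**The reference solutions are cheap.** Suppose $(v,i)$ is in the support of both $u^\omega$ and $x^{\omega'}$. Under $\omega'$, the letter $i$ occurs at most $k/2$ times. So the letters of $v$ under $\omega$ and $\omega'$ differ on a set of at least $k/2$ levels. Fix this set. Given $v_{<\ell}$, there is at most one choice of $v_\ell$ at a level in the set, and there are at most $h$ choices at any other level. We may therefore take $M=2^kh^{k/2}$.

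**The advice reveals nothing.** Fix $\pi\in\bigcap_iD_i$. For the constraint of $v$, write $\pi=\sum_{i\ne\varphi(v)}\lambda_iw_i$ as a convex combination with $w_i\in W_i$. Choose witness $i$ with probability $\lambda_i$, and draw the symbol from $w_i$. The symbols are then independent samples from $\pi$, and they are independent of $\omega$.

After serving $v$, the algorithm has mass at least $1$ on the variables $(v,i)$. Each of them is in the support of $u^\omega$ with conditional probability $d^{-k}$. The ratio is thus at least
$$\frac{(h/d)^k}{2^kh^{k/2}}=2^k .$$
Taking the largest $k$ that fits in $n$ variables proves the theorem. ∎

Now let $d=2$, and suppose that the advice names the witness with probability $1-\eta$ and the other position otherwise. A *switching rule* runs an advice-free algorithm on the constraints. In each round, its solution must dominate some convex combination of that algorithm's solution and the unit vector of the advised variable. The combination may depend on the entire history.

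**Corollary 5.2.** *For some monotone norm, every switching rule has consistency $\Omega(\eta\,n^{1/64})$.*

*Proof.* Use the instances above. Let $y_{v,i}$ be the value of $(v,i)$ in the advice-free algorithm just after it serves $v$, truncated at $1$. As before, $\mathbb E\langle u^\omega,y\rangle/M\ge2^k$. Each variable in the support of $u^\omega$ is advised with probability $\eta$, independently of $\omega$ and $y$. When this happens, $\bar x_{v,i}\ge y_{v,i}$. ∎

### 5.2 Channels That Are Not Exact

A binary tree gives one logarithmic factor. We obtain a second one by using trees at many scales and linking the scales with codes.

**Lemma 5.3.** *For each $h\ge1$ there are weights $c_1,\dots,c_T>0$ with $\sum_tc_t=h^2$, and maps $s_1,\dots,s_T$ defined on $\{0,1\}^T$, with the following properties. The value $s_t(\omega)$, called a slot, depends only on $\omega_1,\dots,\omega_{t-1}$. The ranges of the maps are disjoint and have total size $2^{O(h)}$. For all $\omega,\omega'$,*
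$$\sum_tc_t\,\mathbf 1\big[s_t(\omega)=s_t(\omega')\text{ and }\omega_t\ne\omega'_t\big]\le3.\tag{9}$$

*Proof.* Divide the bits into phases $i=1,\dots,h$. Phase $i$ has $2^i$ blocks of $h$ bits, and each of its bits has weight $2^{-i}$.

For each power of two $g<i$, including $g=1$, we encode the bits of phases $1,\dots,i-g$ by a code of length $2^i$. We require that the codewords of distinct messages agree in at most $2^i/g^2$ positions. We use symbols of
$$\beta_g=\big\lceil4hg^22^{-g}+\log(eg^2)\big\rceil$$
bits. For a random code, the Chernoff bound shows that a given pair of messages fails with probability at most
$$\big(eg^22^{-\beta_g}\big)^{2^i/g^2}\le2^{-4h2^{i-g}}.$$
Messages have fewer than $2h2^{i-g}$ bits, so a union bound shows that the code exists. Note that $\sum_g\beta_g=O(h)$.

The *label* of block $m$ in phase $i$ lists the $m$-th symbols of these codewords, over all $g$. The slot of a bit consists of $i$, $m$, this label, and the earlier bits of its block. There are $2^{O(h)}$ slots.

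Each block contributes at most one term to (9), and it does so only if its labels under $\omega$ and $\omega'$ agree. Let $i_0$ be the first phase in which $\omega$ and $\omega'$ differ. Earlier phases contribute nothing, and phase $i_0$ contributes at most $1$. A phase $i$ with $g\le i-i_0<2g$ contributes at most $g^{-2}$, because the two messages for $(i,g)$ differ. The total is at most $1+\sum_gg\cdot g^{-2}\le3$. ∎

**Theorem 5.4.** *For every channel that is not exact, there is a monotone norm on $n$ variables for which every algorithm has consistency $\Omega(\log^2n)$. The constant depends on the channel.*

*Proof.* There are positions $i\ne k$ and distributions $w\in W_i$, $w'\in W_k$ with
$$\mu=\sum_y\min\{w(y),w'(y)\}>0 .$$
Apply Lemma 5.3 with $h=\Theta(\log n)$ and a uniform $\omega$. Each slot $s$ has two variables, $(s,0)$ and $(s,1)$. Constraint $t$ has $(s_t,0)$ in position $i$ and $(s_t,1)$ in position $k$.

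The other positions hold $d-2$ fixed dummy variables, and we add $h^2$ times their $\ell_1$-norm to (8). Raising a dummy by $z$ then costs at least as much as raising every slot variable by $z$. So we may assume that the dummies are not used.

Let
$$x^\omega=\sum_te_{(s_t,\omega_t)},\qquad u^\omega=\sum_tc_t\,e_{(s_t,1-\omega_t)}.$$
By (9), we may take $M=3$. The symbol of constraint $t$ is drawn from $w$ or $w'$ according to $\omega_t$. Equivalently, with probability $\mu$ it is drawn from the common part of $w$ and $w'$, independently of $\omega_t$. In that event, the algorithm puts expected mass at least $1/2$ on $(s_t,1-\omega_t)$. The ratio is at least $\mu h^2/6$. ∎

### 5.3 Sampled Advice

**Theorem 5.5.** *Let $4\le d\le n$ and $\varepsilon\le1/2$. For some monotone norm, every algorithm with sampled advice has consistency*
$$\Omega\big(\log^2n\cdot\log d\cdot\min\{1/\varepsilon,\log n\}\big).$$

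*Proof.* Apply Lemma 5.3 with $h=\Theta(\log n)$, and let $b=\min\{h,\lfloor\log d\rfloor-2\}$. The variables are the tuples $(s,\sigma,w,\sigma',r)$. Here $s$ is a slot, $\sigma$ and $\sigma'$ are bits, $w$ is a binary string of length less than $h$, and $r\in\{0,1\}^b$. There are $2^{O(h)}$ variables. (In this model, one extra variable suffices to make the reference solutions optimal.)

Draw a uniform $\omega$. For each $t$ in order, draw a fresh uniform $z\in\{0,1\}^h$. For each proper prefix $w$ of $z$, in order of length, draw a fresh uniform $r^*\in\{0,1\}^b$ and issue $b+1$ constraints. Constraint $\ell$, for $\ell=0,\dots,b$, requires total mass $1$ on those variables $(s_t,\sigma,w,\sigma',r)$ for which $r$ agrees with $r^*$ in the first $\ell$ bits. Each row has at most $2^{b+2}\le d$ entries.

For each such pair $(t,w)$:

- the reference solution selects $(s_t,\ \omega_t,\ w,\ z_{|w|+1},\ r^*)$;
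- the test vector puts weight $c_t$ on $(s_t,\ 1-\omega_t,\ w,\ 1-z_{|w|+1},\ r)$ for every $r$.

A test vector and a reference solution can meet only in a slot counted by (9). Within that slot they meet for at most one $w$, and hence in at most one variable. So we may take $M=3$.

Fix $t$ and the length of $w$. With probability $(1-\varepsilon)^{|w|+1}$, independently of the instance, the advice erases the first $|w|+1$ selected variables of slot $s_t$. Condition on this event. After each constraint $\ell<b$, a uniformly chosen half of its variables is dropped, and this half carries expected mass at least $1/2$. So the algorithm has placed expected mass at least $1+b/2$ on the variables of $(t,w)$ by the end of these constraints.

At that time, the bits $\omega_t$ and $z_{|w|+1}$ are still uniform and independent of the algorithm's view. A quarter of the mass is therefore tested in expectation. The ratio is at least
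$$\frac{h^2}{12}\Big(1+\frac b2\Big)\sum_{k=1}^h(1-\varepsilon)^k ,$$
which has the stated order. ∎

## 6 Applications

### 6.1 Set Cover with Unreliable Suggestions

In the model of [GPSS22], each constraint comes with a suggested position. The suggestion is correct with probability at least $1-\eta$ and is otherwise adversarial. This is the channel $W_i=\{w:w(i)\ge1-\eta\}$ on the alphabet $[d]$.

**Corollary 6.1.** *Fix $d$ and $\eta>0$. The optimal consistency over all monotone norms is $\Theta(\log^2n)$ if $\eta<1/d$, and it is $n^{\Theta(1)}$ if $\eta\ge1/d$. If instead each suggestion is replaced by a uniformly random position with probability $\eta$, then the optimum is $\Theta(\log^2n)$ for every $\eta\in(0,1)$.*

*Proof.* None of these channels is exact. With adversarial errors, every $w\in D_i$ has $w(i)\le\eta$. So the sets $D_i$ have no common point when $\eta<1/d$.

If $\eta\ge1/d$, then for each $k\ne i$ the distribution with mass $1-1/d$ on $k$ and $1/d$ on $i$ lies in $W_k$. Averaging over $k\ne i$ shows that the uniform distribution lies in every $D_i$.

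With uniform replacement, every $w\in D_i$ has $w(i)=\eta/d<1/d$, so there is no common point. ∎

### 6.2 Subadditive Costs with a Noisy Solution

Consider $0/1$ constraints of sparsity at most $d$ and a monotone subadditive cost on subsets of $[n]$. Let the advice $x'$ be obtained from $x^*\in\{0,1\}^n$ by flipping each bit independently with a known probability $1/2-\gamma$.

**Corollary 6.2.** *For $0<\gamma\le1/2$, there is an integral algorithm with consistency $O\big(d^2\gamma^{-2}\log n\log(n/\gamma)\big)$.*

*Proof.* Fix a prior. On an unsatisfied constraint, buy a variable $j$ of the constraint with $\Pr[j\in X\mid\tau_t]\ge1/d$, and only then read $x'_j$. Its flip is independent of $X$ and $\tau_t$, so
$$\Pr[x'_j=1\mid\tau_t,\,S\subseteq X]=\tfrac12-\gamma+2\gamma\Pr[j\in X\mid\tau_t,\,S\subseteq X].$$
Put $\kappa=\gamma/d$. If (2) fails, then the distance in (3) is at least $2\gamma(1-\gamma)/d\ge\kappa$. So Lemma 3.2 applies. The minimax step and Lemma 2.1 carry over, with subadditivity in place of (1). ∎

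For vertex cover, where $d=2$, and fixed $\gamma\in(0,1/2)$, the bound is $O(\log^2n)$. It is tight when each bit is revealed on the first appearance of its vertex, because the edges in Theorem 5.4 are disjoint. At $\gamma=0$, Theorem 5.1 gives the lower bound $\Omega(n^{1/64})$.

### 6.3 Mixed Covering and Packing

The objective $\|Px\|_q$, for a nonnegative matrix $P$, is treated in [GLS24]. There the guarantee for infeasible advice grows linearly with $q$. This objective has growth $1$, so Theorem 4.1 applies to it directly.

**Corollary 6.3.** *With sampled advice, online mixed covering and packing has an $O(\log^2n\log d/\varepsilon)$-consistent algorithm, for every $q\in[1,\infty]$ and any number of rows of $P$.*

## 7 Conclusion

Noisy advice makes every monotone norm polylogarithmically competitive exactly when the channel is not deniable. For every informative channel the optimal ratio is $\Theta(\log^2n)$, and switching can miss this ratio by a polynomial factor.

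Three questions remain open. First, our bounds concern information and not running time, and it would be useful to know which objectives admit efficient versions. Second, Theorem 5.5 uses advice that arrives online, so a sample given entirely in advance might allow a better ratio. Third, we have not determined the exponent for deniable channels.
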